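# Logarithmic Regret without Initialization for Online Estimation of Network Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Block point process models explain timed interactions on a network through latent communities. Fang, Ward and Zheng gave an online variational algorithm for these models whose regret, summed over the $|A|$ interacting pairs, is $O(|A|\sqrt T\log^2(|A|T))$. Their bound requires a correct model, polynomially growing degrees and a start near the truth. We give a one-pass polynomial-time algorithm that needs none of these. On every network with $n$ nodes and average degree $d$, and for every event stream of bounded average rate, its regret against any $p$-dimensional parameter and any community assignment is at most $\frac p2\log(|A|T)+O(n\sqrt d)$. For constant or step-function baselines and almost every parameter, the second term improves to $O(n\log 2d)$ in Hawkes models and to $O(n)$ in Poisson models. In the homogeneous Poisson model, no algorithm can improve the order $n$ or the constant $p/2$. We also obtain rates for parameter and community recovery without initialization.

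## 1 Introduction

Many networks are recorded as streams of timed interactions. Block point process models (Matias et al., 2018) let the intensity of each pair depend on the communities of its two nodes. Fang, Ward and Zheng (2023), hereafter FWZ, proposed fitting these models online. Their main theorem bounds the regret per pair by $C\sqrt T\log^2(|A|T)$. The theorem is local, and they identify initialization as a gap between their theory and their algorithm.

To see where the difficulty lies, suppose that the block intensities are known and only the labels, taking $K$ values, are not. Two simple forecasters are available.

- Average over all $K^n$ assignments. The total regret is at most $n\log K$, but the sum has exponentially many terms.
- Average over the $K^2$ blocks separately for each pair. This is fast, but its regret bound is $2|A|\log K$, because nothing learned about a node is shared between its pairs.

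We show that a polynomial-time method attains the order of the first forecaster when the block intensities are distinct. It gains a factor of order $\sqrt d$ over the second for all intensities. Unknown parameters add $\frac p2\log(|A|T)$. The method replaces the mean field family by a convex set of pairwise marginals. On this set we construct entropies for which the predictive log-likelihood never falls below the variational objective.

Section 2 sets out the models and earlier work. Section 3 presents the algorithm, Section 4 its guarantees, and Section 5 what remains open. Conditions and the longer proofs are in the appendices.

## 2 Background

### 2.1 Network Point Processes

Let $A$ be a known set of ordered pairs of distinct nodes in $[n]$, with no isolated node, and let $d=2|A|/n\ge1$. An event stream consists of finitely many events at distinct times in $(0,T]$, where $T\ge 1$. Each event belongs to a pair $e\in A$. Write $N_e$ for the counting process of $e$, and $N(t)=\sum_eN_e(t)$.

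There are $K\ge2$ communities. A pair $e=(i,j)$ with labels $(z_i,z_j)=(k,l)$ is assigned the intensity

$$
\lambda^\theta_{e,kl}(t)=\sum_{h=1}^Ha_{kl}(h)f_h(t)+b_{kl}\,g_e^\zeta(t),\qquad g^\zeta_e(t)=\int_{(0,t)}\exp\{-\zeta(t-x)\}\,dN_e(x). \tag{1}
$$

The known basis functions $f_h$ are nonnegative, and their sum is bounded away from zero and infinity. Formula (1) covers the four models of FWZ.

- **Block Poisson models** omit the last term and have $p=K^2H$ parameters.
- **Block Hawkes models** have $p=K^2(H+1)+1$ parameters, including the decay $\zeta$.

Each is homogeneous when $H=1$ and $f_1\equiv1$. The parameter space is $\Theta=[c_0,c_1]^p$ with $0<c_0<c_1$, and we put $\omega=\max\{1,\log(c_1/c_0)\}$. Unless stated otherwise, positive constants $c,C$ depend only on $K$, $c_0$, $c_1$ and the basis.

A *forecast* is a positive predictable intensity $\lambda=(\lambda_e(t))$. Its log-likelihood is

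$$
l_t(\lambda)=\sum_{e\in A}\Big\{\int_0^t\log\lambda_e\,dN_e-\int_0^t\lambda_e(x)\,dx\Big\}.
$$

Write $l_t(\theta|z)$ for the log-likelihood of (1) with labels $z\in[K]^n$.

### 2.2 Online Variational Inference

The *predictive regret* of a forecast $\hat\lambda$ is

$$
R_T(\theta,z)=l_T(\theta|z)-l_T(\hat\lambda).
$$

It charges the learner for errors in both the parameter and the labels, and $(\theta,z)$ may be chosen in hindsight. FWZ study an analogue by simulation. Their Theorem 2 concerns the *conditional regret*

$$
\mathrm{Regret}(T)=\sum_{m}\big\{\tilde l_m(\theta^{(m)}|z^*)-\tilde l_m(\theta^*|z^*)\big\}, \tag{2}
$$

where $(\theta^*,z^*)$ is the truth and $\tilde l_m$ is the negative log-likelihood of window $m$ divided by $|A|$. We bound both quantities.

Chérief-Abdellatif et al. (2019) give regret bounds for online variational inference without latent labels. Ohn (2026) obtains logarithmic regret for stochastic data when the approximation tracks the exact posterior. Online methods for related block models appear in Avrachenkov et al. (2020), Corneck et al. (2024) and Wang et al. (2026). We know of no earlier improvement of the FWZ bound.

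The closest computational results concern linear payoffs on pairs of labels (Hazan et al., 2012; Christiano, 2014; Awasthi et al., 2015). The last of these obtains regret $O(\sqrt{nKL})$ after $L$ rounds. With $L$ of order $|A|T$, this is of order $n\sqrt{dT}$.

From that work we take the semidefinite relaxation and the log-determinant regularizer, whose use in variational inference goes back to Wainwright and Jordan (2006). Our key inequality is a form of generalized mixability (Reid et al., 2015). Using the gap between a loss and its surrogate to pay for an update also appears in Neu and Zhivotovskiy (2020) and van der Hoeven (2020). The new step here is the construction of entropies of small range that satisfy this inequality for general block matrices.

## 3 An Online Learning Framework for Event Streams

### 3.1 The Online Algorithm

Let $\mathcal Q$ be the set of symmetric positive semidefinite $nK\times nK$ matrices $X$ with nonnegative entries whose $K\times K$ blocks satisfy

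$$
X_{ii}=\mathrm{diag}(\tau_i),\qquad X_{ij}\mathbf 1=\tau_i,
$$

for probability vectors $\tau_i$. For $e=(i,j)$, the block $X_e=X_{ij}$ is a distribution on $[K]^2$ with marginals $\tau_i,\tau_j$. The set $\mathcal Q$ is compact and convex. It contains the outer product $X(z)$ of the indicator vector of each assignment $z$.

For $0<\epsilon\le1$, let $\psi_\epsilon(x)=x\log(x/\epsilon)-x+\epsilon$ on $[0,\epsilon]$, and $\psi_\epsilon(x)=0$ for $x>\epsilon$. Put

$$
L_\epsilon(X)=\log\det(I+X/\epsilon),\qquad \Psi_\epsilon(X)=\sum_{e\in A}\sum_{k,l}\psi_\epsilon(X_e(k,l)).
$$

We use three continuous, strictly concave entropies:

$$
S_2=\int_0^1L_\epsilon\,d\epsilon,\qquad S_3=L_{1/d}-\Psi_{1/d},\qquad S_\infty=\sqrt d\,L_1-\Psi_{1/\sqrt d}.
$$

For $\kappa\ge1$, the corresponding penalty is

$$
P_{s,\kappa}(X)=\beta\big\{\max_{\mathcal Q}S_s-S_s(X)\big\},\qquad \beta=200\,\omega K^4\kappa^2.
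$$

The choice of entropy depends on how many block intensities can coincide. For a $K\times K$ matrix $u$ and $s\in\{2,3\}$, let $\mathrm{gap}_s(u)$ be the smallest range of $s$ entries at distinct positions. Define

$$
\gamma_s(\theta)=\inf_{t,\,g\ge0}\mathrm{gap}_s\Big(\Big[\log\Big\{\sum_ha_{kl}(h)f_h(t)+b_{kl}g\Big\}\Big]_{k,l}\Big),
$$

omitting $b_{kl}g$ in Poisson models. The *label cost* of $\theta$ is

$$
\Gamma(\theta)=n\min\Big\{\frac1{\gamma_2(\theta)^2},\ \frac{\log 2d}{\gamma_3(\theta)^2},\ \sqrt d\Big\}. \tag{3}
$$

Let $s=2,3,\infty$ according as the first, second or third term attains the minimum. Set $P_\theta=P_{s,\kappa}$, with $\kappa=\omega/\gamma_s(\theta)$ if $s<\infty$ and $\kappa=1$ otherwise.

Since $\operatorname{tr}X=n$, Jensen's inequality gives $0\le L_\epsilon\le nK\log(1+1/\epsilon)$. Also $0\le\Psi_\epsilon\le\epsilon K^2|A|$ and $\gamma_s\le\omega$. Hence

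$$
0\le P_\theta\le C\,\Gamma(\theta),\qquad \Gamma(\theta)\ge cn. \tag{4}
$$

For an array $\ell=(\ell_{e,kl})$, write $\langle X,\ell\rangle=\sum_{e,k,l}X_e(k,l)\ell_{e,kl}$.

**Algorithm 1.** Let $J=\lceil\sqrt{|A|T}\rceil$, and let $G$ be the regular grid in $\Theta$ with $J+1$ points per coordinate.

1. For each $\theta\in G$, maintain the cumulative evidence
$$\ell^\theta_{t;e,kl}=\int_0^t\log\lambda^\theta_{e,kl}\,dN_e-\int_0^t\lambda^\theta_{e,kl}(x)\,dx.$$
2. Let $X_t^\theta$ maximize $\langle X,\ell_t^\theta\rangle-P_\theta(X)$ over $\mathcal Q$.
3. Set $\bar\lambda^\theta_e(t)=\sum_{k,l}(X^\theta_{t-})_e(k,l)\,\lambda^\theta_{e,kl}(t)$.
4. Output $\hat\lambda_e(t)$, the average of the $\bar\lambda_e^\theta(t)$ with weights proportional to $\exp l_{t-}(\bar\lambda^\theta)$.

Step 4 is the usual Bayes mixture (Vovk, 1990). For fixed $K$ and $H$, the algorithm runs in polynomial time (Appendix A).

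### 3.2 Approximation via Variational Inference

Because $\mathcal Q$ is a relaxation, the objective in step 2 is not an ordinary evidence lower bound. It nevertheless bounds the likelihood of our own forecast from below.

Call a matrix $u$ *$(s,\kappa)$-admissible* if its entries have range at most $\omega$ and, when $s<\infty$, $\mathrm{gap}_s(u)\ge\omega/\kappa$. The log-intensity matrices of (1) are admissible for the pair $(s,\kappa)$ defining $P_\theta$.

**Theorem 1.** *Let $\lambda_{e,kl}(t)$ be any positive, predictable, locally bounded intensities whose matrices $[\log\lambda_{e,kl}(t)]_{k,l}$ are $(s,\kappa)$-admissible. Define $\ell_t$ and $\bar\lambda$ by steps 1–3 with penalty $P_{s,\kappa}$. Then, for every stream and every $t$,*

$$
l_t(\bar\lambda)\ \ge\ \Phi(\ell_t):=\max_{X\in\mathcal Q}\{\langle X,\ell_t\rangle-P_{s,\kappa}(X)\}.
$$

**Proof.** Both sides vanish at $t=0$. The maximizer is unique, so the convex function $\Phi$ is continuously differentiable, with gradient given by the blocks $X_e$ of the maximizer. Between events, both sides are therefore absolutely continuous with derivative $-\sum_e\bar\lambda_e(t)$ almost everywhere.

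Consider an event on $e$ at time $t$, and put $u=[\log\lambda_{e,kl}(t)]_{k,l}$. Let $X'$ maximize $F=\langle\cdot,\ell_{t-}\rangle-P_{s,\kappa}$. Fix $Y\in\mathcal Q$, and put $X=(1-r)X'+rY$ with $0<r<1$. Using directional derivatives, define

$$
D=S_s(X)+S_s'(X;Y-X)-S_s(Y). \tag{5}
$$

The concave function $F$ is nonincreasing along the segment from $X'$ to $Y$. Thus

$$
F(Y)=F(X)+F'(X;Y-X)-\beta D\le F(X')-\beta D.
$$

Lemma 3 in Appendix C states that $\langle Y_e,u\rangle-\beta D\le\log\langle X_e,\exp u\rangle$, with the exponential taken entrywise. Add the two inequalities, let $r\downarrow0$, and maximize over $Y$. This gives

$$
\Phi(\ell_t)-\Phi(\ell_{t-})\le\log\bar\lambda_e(t).
$$

The right side is the jump of $l_t(\bar\lambda)$. ∎

## 4 Global Convergence Analysis

The proofs for this section are in Appendix D.

**Regret Analysis.** The main result makes no assumption on how the events are generated.

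**Theorem 2.** *For every network, every event stream, every $\theta\in\Theta$ and every $z\in[K]^n$, Algorithm 1 satisfies*

$$
R_T(\theta,z)\le\frac p2\log(|A|T)+C\,\Gamma(\theta)+C\,\frac{N(T)}{|A|T}.
$$

The last ratio is the average event rate of a pair. When it is bounded, the regret per pair against the best model in hindsight is

$$
O\Big(\frac1{\sqrt d}+\frac{\log(|A|T)}{|A|}\Big).
$$

In the regime of FWZ, where $T$ is fixed and $d$ grows as a power of $n$, this tends to zero while their bound diverges.

Now suppose that the basis takes finitely many values, as constant and step-function bases do. For Lebesgue almost every $\theta$, we have $\gamma_2(\theta)>0$ in Poisson models and $\gamma_3(\theta)>0$ in Hawkes models (Appendix B). The label cost is then $O(n)$ and $O(n\log2d)$ respectively, with constants depending on $\theta$ through (3). It is $O(n)$ in Hawkes models too if the baselines and the $b_{kl}$ always rank the blocks in the same strict order.

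**Optimality.** Let $d_{\max}$ be the largest number of pairs containing one node.

**Theorem 3.** *In the homogeneous Poisson model, let $U\subset\Theta$ be a product of $p=K^2$ pairwise disjoint closed intervals of positive length. For every network and every forecast,*

$$
\sup_{\theta\in U,\,z}\mathbb E_{\theta,z}R_T(\theta,z)\ge n\{\log K-C\exp(-cT)\}+\frac p2\Big(1-\frac{Cd_{\max}}{|A|}\Big)\log(|A|T)-C,
$$

*where the constants may depend on $U$.*

On $U$ we have $\Gamma(\theta)=O(n)$ uniformly. Thus, when $T\to\infty$ and $d_{\max}=o(|A|)$, the minimax expected regret over $U$ is

$$
\Theta(n)+\Big(\frac p2+o(1)\Big)\log(|A|T),
$$

and Algorithm 1 attains this rate.

**Parameter Estimation and Community Recovery.** Suppose now that the stream is generated by a fixed $\theta^*\in\Theta$ and labels $z^*$. Take windows of unit length and $T$ an integer. After window $m$, compute

$$
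(\hat\theta_m,\hat X_m)\in\operatorname*{argmax}_{\theta\in G,\,X\in\mathcal Q}\{\langle X,\ell^\theta_m\rangle-8P_\theta(X)\}. \tag{6}
$$

Let $\hat z_{m,i}$ be the most probable label of node $i$ under $\hat X_m$. Write $\theta_{kl}$ for the parameters of block $(k,l)$, including $\zeta$. For a permutation $\pi$, put $\theta^\pi_{kl}=\theta_{\pi(k)\pi(l)}$. In (2), take $\theta^{(1)}\in\Theta$ arbitrary, and for $m\ge2$ let $\theta^{(m)}$ be the relabeling of $\hat\theta_{m-1}$ nearest to $\theta^*$.

**Theorem 4.** *Assume Conditions R1–R3 of Appendix B, and let $n\to\infty$.*

*(a) Suppose that the $K^2$ vectors $\theta^*_{kl}$ are distinct, and put $\xi=\Gamma(\theta^*)/|A|\le2/\sqrt d$. Then*

$$
\max_{m\le T}\ m\,\min_\pi\Big\{\|\hat\theta_m^\pi-\theta^*\|^2+\frac1n\#\{i:\hat z_{m,i}\ne\pi(z_i^*)\}\Big\}=O_p(\xi),
$$

*and $\mathrm{Regret}(T)=O_p(1+\xi\log T)$. If $\gamma_2(\theta^*)>0$, then $\mathrm{Regret}(T)=O_p(1)$.*

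*(b) Suppose instead that some rule recovers $z^*$ from the first window with probability tending to one. Replace (6) by the maximum likelihood estimate over $G$ given those labels. Then $\mathrm{Regret}(T)=O_p(1)$, whether or not the blocks are distinct.*

For comparison, the squared parameter error in FWZ is $O_p(m^{-\alpha}\log^2(|A|T)+|A|^{-1/2})$ with $\alpha<1$.

**Initialization.** Theorems 2 and 4(a) use no initial estimate. The hypothesis of Theorem 4(b) is what Theorem 4 of FWZ provides under their initial condition. That theorem also gives exponentially fast label recovery from a warm start, which we do not improve.

## 5 Discussion and Extensions

For block point process models, regret logarithmic in time can be obtained in polynomial time on every network and from a cold start. Two limitations remain.

First, the label cost is not known to be optimal for all parameters. When three block intensities coincide, as in the planted partition model with $K\ge3$, we prove only $O(n\sqrt d)$. We do not know whether $O(n)$ is then possible in polynomial time on every network. Nor do we know whether the factor $\log 2d$ for Hawkes models can be removed.

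Second, the algorithm solves convex programs at $O((|A|T)^{p/2})$ grid points, so it is far slower than a mean field update. Our contribution is theoretical, and we report no experiments. A practical replacement for the grid would be a useful next step.

## Appendix A: Algorithm Details

We count arithmetic operations, and assume that the $f_h$ and their integrals can be evaluated. The quantities $\ell^\theta$ and $g_e^\zeta$ are updated recursively, so the stream is read once. By the proof of Theorem 1, the integral of $\sum_e\bar\lambda_e^\theta$ between two events equals the decrease of $\Phi$. Maintaining a weight therefore takes two convex programs per event.

Every matrix satisfying the linear equations of $\mathcal Q$ annihilates the differences between the all-ones vectors of two nodes. Let $X^0$ be the moment matrix of independent uniform labels. On the orthogonal complement of those differences, its eigenvalues are at least $1/K$. Its entries that are not forced to vanish are at least $K^{-2}$. So, within its affine hull, $\mathcal Q$ contains a Frobenius ball of radius $K^{-2}$ about $X^0$. Also $\|X\|_F\le n$ on $\mathcal Q$.

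Each $S_s$ is $(n+1)^{-2}$-strongly concave, and $S_2(X)=\operatorname{tr}\{(I+X)\log(I+X)-X\log X\}$. The ellipsoid method (Grötschel et al., 1988) thus computes the forecast at any time to relative error $\eta$, in time polynomial in $n,T,N(T)$ and $\log(1/\eta)$. This error changes $l_T$ by $O(\eta\{N(T)+|A|T\})$. Taking $\eta=1/(2|A|T)$ preserves Theorem 2.

Forecasting does not require the gaps $\gamma_s$ to be computed. One may run a copy of each grid point for every $s$ and every power of two $1\le\kappa\le4\omega d$. One copy is admissible and satisfies (4). The enlarged mixture adds $O(\log\log4d)$ to the regret, which is absorbed by $C\Gamma(\theta)$.

## Appendix B: Technical Conditions

The following conditions are used only in Theorem 4. Here $\rho>0$ is fixed, $\lambda^*$ is the true intensity, and the processes of different pairs are independent and start empty.

- **R1 [Stability].** In Hawkes models, $b^*_{kl}<\zeta^*$ for all $k,l$.
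- **R2 [Excitation].** Call $e=(i,j)$ *informative at $m$* if, for every block parameter $\vartheta$ with coordinates in $[c_0,c_1]$,
$$\int_0^m\Big(\sqrt{\lambda^\vartheta_e}-\sqrt{\lambda_e^*}\Big)^2dt\ge\rho m\|\vartheta-\theta^*_{z_i^*z_j^*}\|^2.$$
For each $e$ and each integer $m\ge1$, this has probability at least $\rho$.
- **R3 [Network Degree].** Each community has at least $\rho n$ nodes. Each node has at least $\rho d$ out-neighbors and $\rho d$ in-neighbors in each community. Finally, $\log(nT)=o(d)$.

Under R1, the cluster representation (Hawkes and Oakes, 1974) dominates each process by a stationary subcritical Hawkes process. Hence

$$
\mathbb EN(T)=O(|A|T),\qquad \sup_{e,t}\mathbb E\,g_e^{c_0/2}(t)^2=O(1). \tag{7}
$$

Condition R2 plays the role of the curvature condition C4 of FWZ. In Poisson models it holds if $\int_0^mff^\top dt\succeq cmI$ for all $m\ge 1$.

In the homogeneous Hawkes model, R2 follows from R1. Call a window regular if $g_e^{c_0}$ is at most a large constant at its start and it contains exactly one event, lying in its middle third. By (7), each window is regular with probability at least some $c'>0$. So with probability at least $c'/2$, a fraction at least $c'/2$ of the first $m$ windows is regular.

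On a regular window the intensities are bounded. On each side of the event, $y=\lambda_e^\vartheta-\lambda_e^*$ solves $\partial(\partial+\zeta)(\partial+\zeta^*)y=0$. By compactness, the one-sided values of $y,y',y''$ at the event are at most $C\|y\|_{L^2}$ in absolute value. The jumps of $y$ and $y'$ are $b-b^*$ and $b^*\zeta^*-b\zeta$, and $(\partial+\zeta)(\partial+\zeta^*)y=\zeta\zeta^*(a-a^*)$. Thus the parameter error is at most $C\|y\|_{L^2}$. Summing squares over the regular windows gives R2.

**Gaps for almost every parameter.** Suppose that $(f_1,\dots,f_H)$ takes finitely many values. For almost every $\theta$, the $K^2$ baselines are distinct at each of these values. This gives $\gamma_2>0$ in Poisson models.

In Hawkes models, each value gives $K^2$ lines in the variable $g$. For almost every $\theta$, their slopes are distinct and no three are concurrent. Then $\mathrm{gap}_3$ of their logarithms is continuous and positive on $[0,\infty)$, and tends to $\mathrm{gap}_3(\log b)>0$. Hence $\gamma_3>0$. If the baselines and slopes have the same strict order, no two lines meet on $[0,\infty)$, and the same argument gives $\gamma_2>0$.

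## Appendix C: Useful Lemmas

**Lemma 1.** *For positive semidefinite $X,Y$, put $D_\epsilon=L_\epsilon(X)+L_\epsilon'(X;Y-X)-L_\epsilon(Y)$ and $\|x\|_\epsilon^2=x^\top(X+\epsilon I)x$. Then*

$$
|x^\top(Y-X)y|\le(2\sqrt{D_\epsilon}+D_\epsilon)\,\|x\|_\epsilon\|y\|_\epsilon .
$$

**Proof.** Let $\sigma$ range over the eigenvalues of $(X+\epsilon I)^{-1/2}(Y+\epsilon I)(X+\epsilon I)^{-1/2}$. Since $\log\sigma\le2(\sqrt\sigma-1)$,

$$
D_\epsilon=\sum(\sigma-1-\log\sigma)\ge\sum(\sqrt\sigma-1)^2.
$$

So every eigenvalue satisfies $|\sigma-1|\le2\sqrt{D_\epsilon}+D_\epsilon$. ∎

**Lemma 2.** *Let $0<x<\epsilon/2$, $y\ge0$ and $\Delta(y)=\psi_\epsilon(y)-\psi_\epsilon(x)-\psi'_\epsilon(x)(y-x)$. Then $|y-x|\le2\sqrt{x\Delta(y)}+4\Delta(y)$.*

**Proof.** On $(0,2x]$ we have $\psi_\epsilon''\ge1/(2x)$. So $\Delta(y)\ge(y-x)^2/(4x)$ for $y\le2x$. For $y>2x$, convexity gives $\Delta(y)/(y-x)\ge\Delta(2x)/x\ge1/4$. ∎

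**Lemma 3.** *Let $X=(1-r)X'+rY$ with $X',Y\in\mathcal Q$ and $0<r<1$, and define $D$ by (5). For every $e\in A$ and every $(s,\kappa)$-admissible $u$,*

$$
\langle Y_e,u\rangle-\log\langle X_e,\exp u\rangle\le\beta D.
$$

**Proof.** Write $e=(i,j)$, $\mu=X_e$ and $\nu=Y_e$. Since $X$ is interior to a segment in $\mathcal Q$, $D$ is finite and $Y$ vanishes at every entry where $X$ does. Moreover $D$ is the sum of the nonnegative divergences of the terms of $S_s$. For $s=2$, monotone convergence of difference quotients gives $D=\int_0^1D_\epsilon\,d\epsilon$.

Adding a constant to $u$, assume that $\langle\mu,\exp u\rangle=1$. Then $|u_{kl}|\le\omega$. Put $v^2=\sum\mu_{kl}u_{kl}^2$, so that $v\le\omega$ and $|u_{kl}|\sqrt{\mu_{kl}}\le v$. The inequality $\exp x-1-x\ge x^2/(2+|x|)$ gives

$$
\langle\mu,u\rangle\le-v^2/(3\omega).
$$

It suffices to prove

$$
\langle\nu-\mu,u\rangle\le K^2\kappa\,(16v\sqrt D+5\omega D), \tag{8}
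$$

because the right side is at most $v^2/(3\omega)+197\,\omega K^4\kappa^2D$.

For $s\in\{2,3\}$, let $E$ consist of the $s-1$ positions with the smallest $|u_{kl}|$, and let $q=\mu(E^c)$. By admissibility, $|u_{kl}|\ge\omega/(2\kappa)$ outside $E$. Hence

$$
\omega\sqrt q\le2\kappa v. \tag{9}
$$

*Case $s=2$.* Let $E=\{(k_0,l_0)\}$. If $q=0$, then $\nu=\mu$ and (8) is trivial. Otherwise write

$$
u_{kl}=u_{k_0l_0}+\alpha_k+\alpha'_l+\chi_{kl},
$$

where $\alpha_k=u_{kl_0}-u_{k_0l_0}$ and $\alpha_l'=u_{k_0l}-u_{k_0l_0}$. The matrix $\chi$ vanishes in row $k_0$ and column $l_0$. Also $|\alpha_k|,|\alpha_l'|\le\omega$ and $|\chi_{kl}|\le2\omega$.

Thus $\langle\nu-\mu,u\rangle$ is a linear combination of entries of $Y-X$ indexed by the coordinates $(i,k)$ with $k\ne k_0$ and $(j,l)$ with $l\ne l_0$. The absolute coefficients sum to at most $2K^2\omega$. The diagonal entries of $X$ at these coordinates are at most $q$.

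Some $\epsilon\in(0,q]$ has $D_\epsilon\le D/q$. Lemma 1 at this scale gives

$$
\langle\nu-\mu,u\rangle\le2K^2\omega\cdot2q\,\big(2\sqrt{D/q}+D/q\big).
$$

Together with (9), this proves (8).

*Small entries in the other two cases.* Put $\epsilon=1/d$ if $s=3$, and $\epsilon=1/\sqrt d$ if $s=\infty$. We show that each $Z_{kl}=|u_{kl}|\,|\nu_{kl}-\mu_{kl}|$ is at most $\kappa(16v\sqrt D+5\omega D)$, which implies (8). If $\mu_{kl}=0$, then $Z_{kl}=0$. If $0<\mu_{kl}<\epsilon/2$, Lemma 2 gives $Z_{kl}\le2v\sqrt D+4\omega D$. Assume from now on that $\epsilon\le2\mu_{kl}$.

*Case $s=\infty$.* Here $D_1\le\epsilon D\le\min\{2\mu_{kl},1\}D$. Lemma 1 at scale one gives $|\nu_{kl}-\mu_{kl}|\le4\sqrt{D_1}+2D_1$. Hence $Z_{kl}\le6v\sqrt D+2\omega D$.

*Case $s=3$.* We find a vector $x$ and a coordinate vector $y$ such that

$$
x^\top(Y-X)y=\nu_{kl}-\mu_{kl},\qquad x^\top x\le2,\qquad x^\top Xx\le\mu_{kl}+q.
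$$

Write $\mathbf e_{ik}$ for the coordinate vectors.

- If row $k$ does not meet $E\setminus\{(k,l)\}$, take $x=\mathbf e_{ik}$ and $y=\mathbf e_{jl}$.
- If column $l$ does not meet $E\setminus\{(k,l)\}$, take $x=\mathbf e_{jl}$ and $y=\mathbf e_{ik}$.
- Otherwise $E=\{(k,l'),(k',l)\}$ with $k'\ne k$ and $l'\ne l$. Take $x=\mathbf e_{ik}-\mathbf e_{jl'}$ and $y=\mathbf e_{jl}$. The identity holds because $X_{jj}$ and $Y_{jj}$ are diagonal. The quantity $x^\top Xx$ is the $\mu$-mass of row $k$ and column $l'$ with $(k,l')$ removed, and all these positions lie outside $E$.

It follows that $\|x\|_\epsilon^2\le5\mu_{kl}+q$ and $\|y\|_\epsilon^2\le2$. By (9),

$$
u_{kl}^2\|x\|_\epsilon^2\|y\|_\epsilon^2\le10v^2+8\kappa^2v^2\le25\kappa^2v^2.
$$

Since $D_\epsilon\le D$, Lemma 1 gives $Z_{kl}\le5\kappa v(2\sqrt D+D)\le\kappa(10v\sqrt D+5\omega D)$. ∎

**Lemma 4.** *For every $\theta\in\Theta$, $z$ and $t\le T$, there is $\theta'\in G$ with*

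$$
l_t(\theta'|z)\ge l_t(\theta|z)-CN(T)/J^2,\qquad\Gamma(\theta')\le C\,\Gamma(\theta).
$$

**Proof.** The second derivative of $l_t(\theta|z)$ in any one coordinate is at least $-CN(T)$. Indeed, in a coordinate $a_{kl}(h)$ or $b_{kl}$, the compensator is linear and each event contributes at least $-c_0^{-2}$. In the coordinate $\zeta$, each log-intensity is convex, and the second derivative of the compensator is at most $2c_1c_0^{-3}N(T)$.

Move the coordinates one at a time to the better endpoint of their grid interval. Each move loses at most $CN(T)/J^2$, which proves the first claim.

The resulting point has $\gamma_s(\theta')\ge\gamma_s(\theta)-C_1/J$. If the minimum in (3) is attained at some $s<\infty$ with $\gamma_s(\theta)\ge2C_1/J$, then $\Gamma(\theta')\le4\Gamma(\theta)$. Otherwise $\Gamma(\theta)\ge cn\min\{J^2,\sqrt d\}$. Since $J^2\ge|A|\ge d$, this is at least $c\,\Gamma(\theta')$. ∎

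## Appendix D: Proofs of Theorems 2, 3 and 4

**Proof of Theorem 2.** Step 4 of the algorithm gives

$$
l_t(\hat\lambda)=\log\Big\{\frac1{|G|}\sum_{\theta\in G}\exp l_t(\bar\lambda^\theta)\Big\},
$$

since the two sides have the same initial value, the same jumps, and the same derivative between events. Take $\theta'$ from Lemma 4 and apply Theorem 1, evaluating the objective at $X(z)$. Then

$$
l_T(\hat\lambda)\ge l_T(\theta'|z)-P_{\theta'}(X(z))-p\log(J+1).
$$

The result follows from (4), Lemma 4 and $J+1\le3\sqrt{|A|T}$. ∎

**Proof of Theorem 3.** We use the standard mutual information argument (see Clarke and Barron, 1990). Draw $\theta$ uniformly from $U$ and, independently, $z$ uniformly from $[K]^n$. Let $\mathcal D$ denote the stream. For any forecast, $\exp\{l_T(\hat\lambda)+|A|T\}$ is a sub-probability density with respect to unit-rate Poisson processes. The average regret is therefore at least

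$$
I(\theta,z;\mathcal D)\ge\sum_iI(z_i;\mathcal D)+\sum_{k,l}I(\theta_{kl};\mathcal D\mid z),
$$

where the inequality uses the chain rule and independence.

For a pair $e$ containing $i$, the interval nearest to $N_e(T)/T$ identifies the block of $e$, except with probability $C\exp(-cT)$. Fano's inequality gives $I(z_i;\mathcal D)\ge\log K-C\exp(-cT)$, after adjusting the constants.

Let $M_{kl}$ be the number of pairs in block $(k,l)$. Given $z$, the empirical rate of that block estimates $\theta_{kl}$ with mean squared error at most $c_1/(M_{kl}T)$. The Gaussian maximum entropy bound shows that the information about $\theta_{kl}$ given this $z$ is at least $\max\{0,\frac12\log(M_{kl}T)-C\}$.

Finally, $\mathbb EM_{kl}=|A|/K^2$ and $\mathrm{Var}(M_{kl})\le2d_{\max}|A|$. By Chebyshev's inequality, $M_{kl}\ge|A|/(2K^2)$ with probability at least $1-8K^4d_{\max}/|A|$. Summing the bounds proves the theorem. ∎

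**Proof of Theorem 4.** Constants may now depend on $\theta^*$ and $\rho$. Put $l_t^*=l_t(\theta^*|z^*)$. For any forecast $\lambda$, the process $\exp\{l_t(\lambda)-l_t^*\}$ is a nonnegative local martingale started at one. Ville's inequality gives

$$
\mathbb P\Big(\sup_{t\le T}\{l_t(\lambda)-l_t^*\}>\log(1/\delta)\Big)\le\delta. \tag{10}
$$

**Step 1: a Hellinger bound.** We adapt the square-root likelihood argument of Barron and Cover (1991). Put

$$
\mathcal H^\theta_{t;e,kl}=\int_0^t\Big(\sqrt{\lambda^\theta_{e,kl}}-\sqrt{\lambda_e^*}\Big)^2dx.
$$

Apply Theorem 1 to the intensities $\sqrt{\lambda^\theta_{e,kl}\lambda_e^*}$. Their log-gaps are halved, so the penalty $4P_\theta$ suffices. We obtain a forecast $\tilde\lambda^\theta$ such that, for all $X\in\mathcal Q$,

$$
l_t(\tilde\lambda^\theta)\ge\tfrac12\{\langle X,\ell_t^\theta\rangle+l_t^*+\langle X,\mathcal H_t^\theta\rangle\}-4P_\theta(X).
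$$

By (10) and a union bound, with probability at least $1-\delta$, for all $t\le T$, $\theta\in G$ and $X\in\mathcal Q$,

$$
\langle X,\mathcal H^\theta_t\rangle\le2\log(|G|/\delta)+l_t^*-\{\langle X,\ell_t^\theta\rangle-8P_\theta(X)\}.
$$

At the maximizer (6), Lemma 4 and (4) give

$$
\langle\hat X_m,\mathcal H_m^{\hat\theta_m}\rangle\le2\log(|G|/\delta)+C\,\Gamma(\theta^*)+CN(T)/(|A|T). \tag{11}
$$

By R3, $\log|G|=O(d)=O(n)$. With (4) and (7), the left side of (11) is therefore $O_p(\xi|A|)$, uniformly in $m$.

**Step 2: identification.** Split the pairs at each node into $2K$ groups, by direction and by the community of the other node. By R2, R3 and Chernoff's inequality, with probability at least $1-2KnT\exp(-cd)\to1$, every group contains at least $\rho^2d/2$ informative pairs at every $m\le T$. Each true block then contains at least $c|A|$ informative pairs.

Fix $m$, drop it from the notation, and write $z_e^*=(z_i^*,z_j^*)$. Step 1 gives

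$$
\sum_{e\text{ informative}}\ \sum_{k,l}\hat X_e(k,l)\,\|\hat\theta_{kl}-\theta^*_{z_e^*}\|^2\le\varepsilon|A|, \tag{12}
$$

where $m\varepsilon=O_p(\xi)$ uniformly in $m$. We show that both errors in the theorem are at most $C\varepsilon$. They are bounded, so we may assume that $\varepsilon$ is below a small constant.

By (12), each true block $w$ has a position $\Pi(w)\in[K]^2$ with $\|\hat\theta_{\Pi(w)}-\theta_w^*\|^2\le C\varepsilon$. The true blocks are distinct. So $\Pi$ is a bijection, and $\|\hat\theta_{kl}-\theta_w^*\|\ge c$ whenever $(k,l)\ne\Pi(w)$.

Using (12) again, all but $C\varepsilon|A|$ informative pairs satisfy $\hat X_e(\Pi(z_e^*))>1/2$. For such a pair the marginal constraints force $(\hat z_i,\hat z_j)=\Pi(z_e^*)$.

Call a node good if each of its $2K$ groups contains such a pair. A node that is not good meets at least $\rho^2d/2$ exceptional pairs, so there are at most $C\varepsilon n$ of these nodes. In particular, each community $k$ contains a good node. Let $\pi(k)$ be the estimated label of one of them.

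The outgoing groups of this node show that $\Pi(k,l)$ has first coordinate $\pi(k)$ for all $l$. Its incoming groups show that $\Pi(l,k)$ has second coordinate $\pi(k)$. Hence $\Pi=\pi\times\pi$, the map $\pi$ is a permutation, and every good node has $\hat z_i=\pi(z_i^*)$. This proves the estimation bound.

**Step 3: conditional regret.** Let $\lambda'$ be the forecast that uses $(\theta^{(m)},z^*)$ in window $m$. Direct calculation gives

$$
l_T\big((\lambda^*)^2/\lambda'\big)-l_T^*=|A|\,\mathrm{Regret}(T)-\sum_e\int_0^T\frac{(\lambda_e^*-\lambda_e')^2}{\lambda_e'}\,dt.
$$

In window $m$ we have $\lambda_e'\ge c$ and $|\lambda_e'-\lambda_e^*|\le C\|\theta^{(m)}-\theta^*\|(1+g_e^{c_0/2})$. Put $W_m=\sum_e\int_{m-1}^m(1+g_e^{c_0/2})^2dt$, so that $\mathbb EW_m\le C|A|$ by (7). By (10), with probability at least $1-\delta$,

$$
|A|\,\mathrm{Regret}(T)\le\log(1/\delta)+C\sum_m\|\theta^{(m)}-\theta^*\|^2W_m.
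$$

By Step 2, the sum is at most $CW_1+O_p(\xi)\sum_{m\ge2}W_m/(m-1)$. Markov's inequality now gives the upper bound $O_p(1+\xi\log T)$. Applying (10) to $\lambda'$ bounds the regret from below. If $\gamma_2(\theta^*)>0$, then $\xi=O(1/d)$, and $\xi\log T\to0$ by R3. This proves (a).

For (b), the estimate equals the maximizer of $l_m(\theta|z^*)$ over $G$ for all $m$, with probability tending to one. Step 1 applies to that maximizer with $\mathcal Q$ replaced by $\{X(z^*)\}$ and zero penalty, since Theorem 1 is then an identity. It gives (12) with $\xi$ replaced by $\xi'=\log(|A|T)/|A|$.

As the labels are correct, (12) directly yields $\|\hat\theta_m-\theta^*\|^2=O_p(\xi'/m)$ uniformly in $m$. Step 3 gives $\mathrm{Regret}(T)=O_p(1+\xi'\log T)$. By R3, $\xi'\log T=O(d^2/|A|)=O(1)$. ∎
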